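# The Price of Envy-free Policy Teaching: Exact Formulas for Every Environment and Sharp Worst-case Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher adjusts the rewards of $n$ agents so that they all adopt a target policy in a Markov decision process (MDP). The price of fairness (PoF) is the factor by which her cost grows when no agent may envy another's adjustment. Gan, Majumdar, Radanovic and Singla determined the order of the worst-case PoF under the Euclidean cost, for three notions of envy-freeness, with and without penalties. We strengthen their theorems in three ways.

1. For every fixed environment and each notion, we give an exact variational formula for the PoF, taken in the worst case over rewards. With penalties, Euclidean cost and a common discount factor, the price of strong envy-freeness is $n/\sin\theta$, where $\theta$ is an angle of a cone determined by the dynamics.
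2. We find the leading constant in all six of their bounds. With penalties, the constants are sharp as the effective horizon and the size of the MDP both grow. Without penalties and with a common discount factor, they are sharp for every fixed positive discount factor as the size grows.
3. With a common discount factor, we obtain asymptotically smaller bounds when actions are numerous or the dynamics form a bounded-degree expander. For non-negative adjustments and an initial distribution of full support, we also find the exact worst-case PoF when the cost is the teacher's cumulative payment.

## 1 Introduction

Policy teaching steers an agent towards a desired behavior by attaching bonuses and penalties to its actions. When the agents differ, the cheapest approach is to personalize these adjustments. An agent may then prefer the adjustment offered to someone else. Gan et al. [1] introduced three requirements that exclude this: weak envy-freeness (WEF), envy-freeness (EF) and strong envy-freeness (SEF). Their main theorems [1, Theorems 6.1 and 6.2] give the order of the resulting PoF in terms of the number of agents $n$, the number of state-action pairs $m$, and the effective horizon $\lambda=\max_i 1/(1-\gamma_i)$.

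These bounds maximize over all MDPs, whereas a teacher works in one particular MDP. We therefore ask what fairness can cost in a given environment. The answer also determines the worst case more precisely.

### 1.1 Our Results

**Every environment.** Theorem 3.2 gives the PoF of any environment exactly, for all three notions, any discount factors and any absolute norm as the cost, with or without penalties. The rewards and the robustness margin do not appear in the formulas.

**Sharp constants.** Theorems 4.5 and 5.5 turn each order bound of [1] for the Euclidean cost into an asymptotic equality. Let
$$c_n=\frac{n-1}{\sqrt{(n-1)^2+1}}.$$
A superscript $+$ indicates non-negative adjustments and, as in [1], a common discount factor.

| | Gan et al. [1] | This paper |
|---|---|---|
| PoWEF | $\Theta(\lambda\sqrt m)$ | $\sim c_n\lambda\sqrt{2m}$ |
| PoEF, PoSEF | $\Theta(\lambda n\sqrt m)$ | $\sim n\lambda\sqrt{m/2}$ |
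| PoWEF$^+$ | $\Theta(\lambda n\sqrt m)$ | $\sim (n-1)(\lambda-1)\sqrt{m/2}$ |
| PoEF$^+$, PoSEF$^+$ | $\Theta(\lambda^2 n\sqrt m)$ | $\sim n\,\frac{\lambda^2(\lambda-1)}{2\lambda-1}\sqrt{m/2}$ |

In the first two rows, $\lambda$ and $m$ tend to infinity at any relative rate. In the last two, $m\to\infty$ for any fixed $\lambda>1$. All four rows hold uniformly in $n\ge2$.

**Beyond the worst case.** Section 6 assumes a common discount factor. With penalties, the worst-case prices of EF and SEF stop growing with the number of actions once it exceeds $\lambda^2$. On bounded-degree expanders they are $O(n)$, whatever the size and horizon. For the cumulative payment, with non-negative adjustments and a full-support initial distribution, we find the worst case exactly. In that setting the price of an environment can be computed by linear programming, whereas computing the Euclidean PoEF or PoSEF with penalties is NP-hard.

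### 1.2 Related Work

Teaching one agent through rewards has been studied as incentive design [2] and as poisoning [3, 4]. Ng and Russell [5] described the cone of rewards under which a policy is optimal. Ben-Porat et al. [6] study minimal bonuses that implement a policy for one agent. Prices of fairness have also been analyzed for contracts [7], where the objective is the principal's revenue.

The closest work is [1], and we know of no published improvement of its bounds. We use its model and three of its ideas: penalizing off-target actions, compensating bonuses for termination, and amplifying a lower bound with many copies of a state. The cumulative payment is suggested there as a direction for future work.

Our dual formulas use the idea behind the classical duality between normal and generating cones, due to Grosberg and Krein and to Andô (see [8]). Iusem and Seeger [9] studied the maximal angle of a cone, and Barbarino et al. [10] proved that the maximal angle between two polyhedral cones is NP-hard to compute. We prove the versions we need directly.

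## 2 Preliminaries

An *environment* $E$ consists of:

- a finite set $S$ of non-terminal states and a finite set $A$ of at least two actions;
- transition probabilities $P(s,a,s')$, whose missing mass is the probability of termination;
- an initial distribution $z$ and a deterministic target policy $\pi^*$;
- discount factors $\gamma_1,\dots,\gamma_n\in[0,1)$, where $n\ge2$.

An *instance* adds rewards $R_i\in\mathbb R^{S\times A}$ and a margin $\epsilon>0$. A *scheme* is a tuple $\delta=(\delta_1,\dots,\delta_n)$ of adjustments in $\mathbb R^{S\times A}$. Its cost is $\sum_i\|\delta_i\|$, where the norm is Euclidean unless stated otherwise.

A *deviation* is a pair $e=(s,a)$ with $a\ne\pi^*(s)$, and $D$ is the set of deviations. We abbreviate $x(s,\pi^*(s))$ to $x(s)$. The unit vectors of $(s,\pi^*(s))$ and of $e$ are $\mathbf 1_s$ and $\mathbf 1_e$, and $\mathbf 1_D=\sum_{e\in D}\mathbf 1_e$.

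**Feasibility.** Let $V_i^x$ and $Q_i^x$ be agent $i$'s value functions for $\pi^*$ when $x$ alone is the reward. For $e=(s,a)\in D$, define the vector $b_{i,e}$ by
$$\langle b_{i,e},x\rangle=V_i^x(s)-Q_i^x(s,a).$$
A scheme is *feasible* if $\langle b_{i,e},R_i+\delta_i\rangle\ge\epsilon$ for all $i$ and $e$. Define
$$K_i=\{x:\langle b_{i,e},x\rangle\ge0\ \text{for all } e\in D\},\qquad C_i=\operatorname{cone}\{b_{i,e}:e\in D\}.$$
By Bellman optimality, $x\in K_i$ exactly when $\pi^*$ is optimal at every state for the reward $x$. When the discount factor is common, we call it $\gamma$ and drop the index $i$.

We use two elementary facts. First, for deviations $e$ and $e'$, the product $\langle b_{i,e},\mathbf 1_{e'}\rangle$ is $-1$ if $e=e'$ and $0$ otherwise. Second, $b_{i,e}=\sum_{t\ge0}\gamma_i^t(\phi_t-\phi'_t)$, where $\phi_t$ and $\phi'_t$ are the sub-probability distributions of the state-action pair at time $t$, starting from $(s,\pi^*(s))$ and from $e$ respectively. Since $\|\phi_t-\phi'_t\|\le\sqrt2$, whenever all horizons are at most $\lambda$ we have
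$$\|b_{i,e}\|\le\sqrt2\lambda,\qquad \|b_{i,e}-b_{j,e}\|\le\sqrt2\sum_t|\gamma_i^t-\gamma_j^t|\le\sqrt2\lambda.\tag{1}$$

**Fairness.** Let $\mu_i^\pi(s,a)=\sum_t\gamma_i^t\Pr(s_t=s,a_t=a\mid z,\pi)$, and let $\mu_i=\mu_i^{\pi^*}$. A scheme is:

- *WEF* if $\langle\mu_i,\delta_i\rangle\ge\langle\mu_i,\delta_j\rangle$ for all $i,j$;
- *EF* if $\langle\mu_i,R_i+\delta_i\rangle\ge\langle\mu_i^\pi,R_i+\delta_j\rangle$ for all $i\ne j$ and all deterministic policies $\pi$;
- *SEF* if $\delta_1=\dots=\delta_n$.

For feasible schemes, SEF implies EF, and EF implies WEF.

Let $X$ be the set of allowed adjustments. With penalties, $X=\mathbb R^{S\times A}$. Without them, $X$ consists of the non-negative vectors that vanish on $D$. This loses nothing: deleting all bonuses on $D$ preserves feasibility and each fairness notion, and it does not increase the cost.

**Price of fairness.** The price of an environment is
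$$\mathrm{PoF}(E)=\sup_{R,\epsilon}\ \frac{\text{least cost of a fair and feasible scheme}}{\text{least cost of a feasible scheme}}.$$
The supremum is over instances with a positive denominator, and the numerator is $\infty$ if no such scheme exists. We write PoWEF, PoEF and PoSEF for the three notions, and add a superscript $+$ when penalties are forbidden.

Finally, $\mathrm{PoF}(n,m,\lambda)$ is the supremum of $\mathrm{PoF}(E)$ over environments with $n$ agents, $|S||A|\le m$ and $1/(1-\gamma_i)\le\lambda$ for all $i$. For $\mathrm{PoF}^+(n,m,\lambda)$, the discount factor must also be common. Counting a terminal state in $S$ would not change any leading constant.

## 3 PoF of a Given Environment

In this section, $\|\cdot\|$ may be any absolute norm, meaning one that depends only on the absolute values of the entries. The results cover both choices of $X$.

We first show that the worst case needs only one agent who is costly to teach. Given an agent $i$ and $x\in X$, set $x_i=x$ and $x_j=0$ for $j\ne i$. An *$(i,x)$-solution* is a scheme $\delta\in X^n$ that satisfies $\delta_j-x_j\in K_j$ for all $j$ and is fair for the rewards $R_j=-x_j$. Let $\Phi_i(x)$ be the least cost of such a scheme, or $\infty$ if there is none.

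**Lemma 3.1.** For each fairness notion, $\mathrm{PoF}(E)=\max_i\sup\{\Phi_i(x):x\in X,\ \|x\|\le1\}$.

**Proof.** Let $\Lambda$ be the right-hand side. We first show $\mathrm{PoF}(E)\le\Lambda$, and may assume that $\Lambda$ is finite. Take any instance, and let $\hat x$ be a cheapest feasible scheme. Let $\delta$ be the sum over $i$ of cheapest $(i,\hat x_i)$-solutions. By homogeneity, $\delta$ costs at most $\Lambda\sum_i\|\hat x_i\|$.

*Feasibility.* We have $\delta_j-\hat x_j\in K_j$. Adding this vector to $R_j+\hat x_j$ preserves the margin $\epsilon$.

*Fairness.* The fairness constraints are linear and homogeneous jointly in the rewards and the scheme. Hence $\delta$ is fair for the rewards $-\hat x_j$. This settles WEF and SEF, which do not involve rewards. For EF, we have
$$\langle\mu_j,\delta_j-\hat x_j\rangle\ge\langle\mu_j^\pi,\delta_l-\hat x_j\rangle .$$
Since $R_j+\hat x_j\in K_j$, we also have $\langle\mu_j,R_j+\hat x_j\rangle\ge\langle\mu_j^\pi,R_j+\hat x_j\rangle$. The sum of these inequalities is the EF constraint.

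For the converse, assume that $\mathrm{PoF}(E)$ is finite. Fix $i$ and $x\in X$ with $\|x\|\le1$ and $\Phi_i(x)>0$. Consider the instance with $R_j=-x_j-\epsilon\mathbf 1_D$. Here feasibility says exactly that $\delta_j-x_j\in K_j$ for all $j$.

The least feasible cost is at most $\|x\|\le1$. It is positive, because otherwise the zero scheme would be an $(i,x)$-solution. So for every $\epsilon$ there is a fair and feasible scheme of cost at most $\mathrm{PoF}(E)$. Any limit point of these schemes as $\epsilon\to0$ is an $(i,x)$-solution. Therefore $\Phi_i(x)\le\mathrm{PoF}(E)$. $\square$

Define
$$\sigma(v)=\max\{\langle v,x\rangle:x\in X,\ \|x\|\le1\},\qquad O_i=\operatorname{conv}\{\mu_i-\mu_i^\pi:\pi\text{ deterministic}\}.$$

**Theorem 3.2.** The following equalities hold in $[0,\infty]$ for every environment, with or without penalties.

1. $\mathrm{PoSEF}(E)=n\cdot\sup\{\max_i\sigma(v_i):v_j\in C_j\text{ for all }j,\ \sigma(\sum_jv_j)\le1\}$.
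2. $\mathrm{PoEF}(E)=\sup\max_i\sigma(\sum_jv_{ij})$. The supremum is over $v_{ii}\in C_i$ and, for $i\ne j$, over $t_{ij}\ge0$ and $v_{ij}\in t_{ij}O_i$, subject to
$$\sigma\Big(\sum_iv_{ij}+\sum_{i\ne j}(t_{ji}\mu_j-t_{ij}\mu_i)\Big)\le1\quad\text{for all }j.\tag{2}$$
3. $\mathrm{PoWEF}(E)$ is given by the formula in part 2 with $v_{ij}=0$ for $i\ne j$.

**Proof.** A finite system $\langle a_k,\delta\rangle\ge\beta_k$ has no solution in a non-empty compact convex set $L$ if and only if some weights $y_k\ge0$ satisfy
$$\sum_ky_k\beta_k>\max_{\delta\in L}\Big\langle\sum_ky_ka_k,\delta\Big\rangle.$$
This follows by strictly separating $\{(\langle a_k,\delta\rangle-\beta_k)_k:\delta\in L\}$ from the non-negative orthant.

Let $L$ be the set of schemes in $X^n$ of cost at most $\Lambda$. The maximum above is then $\Lambda\max_j\sigma(w_j)$, where $w_j$ is the coefficient of $\delta_j$ in the weighted sum. After rescaling $y$, we conclude that the least cost of a solution is
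$$\sup\Big\{\sum_ky_k\beta_k:\ y\ge0,\ \max_j\sigma(w_j)\le1\Big\}.$$

For EF, the constraints on an $(i,x)$-solution are
$$\langle b_{l,e},\delta_l\rangle\ge\langle b_{l,e},x_l\rangle,\qquad
\langle\mu_l,\delta_l-\delta_j\rangle+\langle\mu_l-\mu_l^\pi,\delta_j\rangle\ge\langle\mu_l-\mu_l^\pi,x_l\rangle .$$
Let $v_{ll}$ be the weighted sum of the vectors $b_{l,e}$. For $l\ne j$, let $t_{lj}$ be the total weight of the second family over all $\pi$, and let $v_{lj}$ be the corresponding weighted sum of the vectors $\mu_l-\mu_l^\pi$.

Then $w_j$ is the vector in (2), and $\sum_ky_k\beta_k=\langle\sum_jv_{ij},x\rangle$. Maximizing over $x$ and $i$ proves part 2, by Lemma 3.1. Keeping only $\pi=\pi^*$ proves part 3.

For part 1, apply the same argument to a single common adjustment, whose cost is $n$ times its norm. Its coefficient is $\sum_jv_j$, and the weighted right-hand side is $\langle v_i,x\rangle$. $\square$

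**Corollary 3.3.** Suppose that the discount factor is common, and let
$$\kappa=\sup\{\sigma(v):v,v'\in C,\ \sigma(v+v')\le1\}.$$

1. $\mathrm{PoSEF}(E)=n\kappa$. If $z$ has full support, then $\mathrm{PoEF}(E)=n\kappa$ as well.
2. With penalties and the Euclidean norm, $\kappa=1/\sin\theta$. Here $\theta$ is the larger of $\pi/2$ and the maximal angle between non-zero vectors of $C$.

**Proof.** The formula for SEF is Theorem 3.2(1) with $C_j=C$.

Now let $\delta$ be an $(i,x)$-solution for EF. It is WEF, so $\langle\mu,\delta_j\rangle$ does not depend on $j$. The EF constraints therefore say that $\pi^*$ is optimal from $z$ for each reward $\delta_j-x_l$. If $z$ has full support, then $\pi^*$ is optimal at every state, so $\delta_j-x_l\in K$ for all $j$ and $l$. Giving everyone the cheapest $\delta_j$ produces an SEF solution of no greater cost.

For part 2, $\sigma$ is the Euclidean norm. Unit vectors $v,v'$ at angle $\varphi$ satisfy $\min_{t\ge0}\|v+tv'\|=\sin\max(\varphi,\pi/2)$. $\square$

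## 4 PoF Bounds

In this section penalties are allowed. Let $\gamma=1-1/\lambda$ and $\xi=\lambda^{-1/2}+m^{-1/2}$. All implicit constants are absolute. Both lower bounds use the following family of environments.

**The environment $U$.** Its parameters are integers $\ell_1,\ell_2\ge1$ and $k\ge2$, and a probability $p>0$. Set
$$\beta=\gamma(1-p),\qquad\omega=1-\beta,\qquad q=p/\omega\le1,\qquad T=(\lambda-1)q.$$
All agents have discount factor $\gamma$, the distribution $z$ is uniform, and there are $k$ actions. The states are two hubs $s_1,s_2$ and two groups $L_1,L_2$ of sizes $\ell_1,\ell_2$.

- At a hub, the target action is a self-loop, and all deviations terminate.
- At a state of $L_c$, the target action moves to $s_c$ with probability $q$ and terminates otherwise.
- At a state of $L_c$, each deviation moves to $s_{3-c}$ with probability $p$, and otherwise to a uniformly random state of $L_{3-c}$.

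Let $u_c$ and $\bar u_c$ be the uniform distributions on the target pairs and on the deviations of $L_c$, respectively. Let $v_c\in C$ be the average of $b_e$ over the deviations of $L_c$.

We have $V^x(s_c)=\lambda x(s_c)$, and $V^x(s)=x(s)+Tx(s_c)$ for $s\in L_c$. Since $\gamma\lambda p+\beta T=T$, a deviation from $L_1$ has discounted continuation value $\beta\langle u_2,x\rangle+Tx(s_2)$. The case of $L_2$ is symmetric. Hence
$$v_1=w+r_1,\qquad v_2=-w+r_2,\tag{3}$$
where
$$w=u_1-\beta u_2+T(\mathbf 1_{s_1}-\mathbf 1_{s_2}),\qquad r_1=-\bar u_1,\qquad r_2=\omega(u_1+u_2)-\bar u_2 .$$

In the rest of this section we take $p=\lambda^{-1/2}$, $k=\lceil\min(\lambda,m)^{1/2}\rceil$ and $\ell_1+\ell_2=N:=\lfloor m/k\rfloor-2$. We may assume that $\xi$ is small, since otherwise the lower bounds are vacuous. From $\omega\le2\lambda^{-1/2}$ and $q\ge1-\lambda^{-1/2}$ we get
$$T=(1-O(\xi))\lambda,\qquad k\omega^2=O(\xi),\qquad(k-1)N=(1-O(\xi))m,\qquad1/N=O(\xi).\tag{4}$$

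### 4.1 PoWEF

With a common discount factor, WEF only equates the values $\langle\mu,\delta_j\rangle$. For the lower bound, we perturb the dynamics and one discount factor so that WEF also constrains the direction $w$.

**Lemma 4.1.** $\mathrm{PoWEF}(n,m,\lambda)\ge(1-O(\xi))\,c_n\lambda\sqrt{2m}$.

**Proof.** Let $\Lambda=\mathrm{PoWEF}(n,m,\lambda)$, which we may assume finite, and let $x=(\mathbf 1_{s_1}-\mathbf 1_{s_2})/\sqrt2$. Take $\ell_2=\lceil(1-c_n^2)N\rceil$. We claim that $U$ admits a scheme of cost at most $\Lambda$ such that
$$\delta_1-x\in K,\qquad\delta_j\in K,\qquad\langle w,\delta_1-\delta_j\rangle\le0\qquad\text{for all }j\ge2.\tag{5}$$

*The perturbation.* Let
$$\psi(g)=\frac{g(1-gq)}{1-g}=g+\frac{(1-q)g^2}{1-g},\qquad B=\frac{2T+\beta q+\psi'(\gamma)}{\lambda^2}>0 .$$
For small $\eta>0$, modify $U$ as follows.

- The target action at $s_1$ moves to a uniformly random state of $L_1$ with probability $\eta$, and stays otherwise.
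- The target action at $s_2$ terminates with probability $B\eta$, and stays otherwise.
- The initial distribution gives $s_1$, $s_2$ and $L_2$ masses in the ratio $1:1:\beta\eta$, and is uniform within $L_2$.
- Agent 1 has a discount factor $\tilde\gamma<\gamma$.

By Lemma 3.1, each modified environment has a WEF $(1,x)$-solution of cost at most $\Lambda$.

For a vector $\Delta$, write $a_c=\Delta(s_c)$ and $y_c=\langle u_c,\Delta\rangle$. Under the reward $\Delta$ and a discount factor $g$, the hubs have values
$$V_1=\frac{a_1+g\eta y_1}{1-g+g\eta(1-gq)},\qquad V_2=\frac{a_2}{1-g+gB\eta}.$$
The cumulative reward is a positive multiple of
$$f(\eta,g,\Delta)=(1-g)\big[V_1+V_2+\beta\eta(y_2+gqV_2)\big].$$
This function is smooth near $(\eta,g)=(0,\gamma)$. It satisfies $f(0,g,\Delta)=a_1+a_2$ and
$$\partial_\eta f(0,g,\Delta)=gy_1+\beta(1-g)y_2-\psi(g)a_1+\Big(\beta gq-\frac{Bg}{1-g}\Big)a_2.\tag{6}$$

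*Two limits.* For $\Delta=\delta_1-\delta_j$, WEF gives $f(\eta,\tilde\gamma,\Delta)\ge0\ge f(\eta,\gamma,\Delta)$. Let $\tilde\gamma\uparrow\gamma$ along a sequence on which the schemes converge. By the mean value theorem, the limit scheme satisfies
$$f(\eta,\gamma,\Delta)=0,\qquad\partial_gf(\eta,\gamma,\Delta)\le0 .$$

Next let $\eta\to0$, again along a sequence on which the schemes converge. The equality yields $a_2=-a_1$. Since $\partial_gf$ vanishes identically at $\eta=0$, dividing the inequality by $\eta$ yields $\partial_g\partial_\eta f(0,\gamma,\Delta)\le0$. By (6), this derivative equals
$$y_1-\beta y_2+\big(B\lambda^2-\beta q-\psi'(\gamma)\big)a_1=y_1-\beta y_2+2Ta_1=\langle w,\Delta\rangle .$$
The vectors $b_{i,e}$ are continuous in $(\eta,\tilde\gamma)$, so the two cone constraints also pass to the limit. This proves (5).

*The cost.* By (5), we have $\langle v_1,\delta_1\rangle\ge\langle v_1,x\rangle=\sqrt2T$ and $\langle v_2,\delta_j\rangle\ge0$. Adding these inequalities and using (3) and (5) gives
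$$\|r_1\|\|\delta_1\|+\|r_2\|\|\delta_j\|\ge\sqrt2T\qquad(j\ge2).\tag{7}$$
Moreover,
$$\|r_1\|^2=\frac1{(k-1)\ell_1},\qquad\|r_2\|^2=\frac{\omega^2}{\ell_1}+\frac{\omega^2}{\ell_2}+\frac1{(k-1)\ell_2}.$$
Our choice of $\ell_2$ ensures $\ell_1\ge c_n^2N-1$ and $(n-1)^2\ell_2\ge c_n^2N$. So both $\|r_1\|$ and $\|r_2\|/(n-1)$ are at most
$$M=\sqrt{\frac{1+2k\omega^2}{(k-1)(c_n^2N-1)}}.$$
Averaging (7) over $j$ gives $M\Lambda\ge\sqrt2T$. The lemma follows from (4) and $c_n^2\ge1/2$. $\square$

**Lemma 4.2.** With $Y=\lambda\sqrt{2m}$, we have $\mathrm{PoWEF}(n,m,\lambda)\le c_nY+2Y^{1/3}$.

**Proof.** Fix an environment, an agent $i$ and a vector $x$ with $\|x\|\le1$. Define vectors supported on $D$ by
$$y(e)=\max(\langle b_{i,e},x\rangle,0),\qquad y_j(e)=\max(-\langle b_{j,e},x\rangle,0)\quad(j\ne i).$$
By (1), $y(e)+y_j(e)\le\sqrt2\lambda$. Hence $\|y\|^2+\|y_j\|^2\le Y^2$.

Consider two schemes. The first gives $-y$ to agent $i$ and $0$ to the others. The second gives $x$ to agent $i$ and $x-y_j$ to each $j\ne i$. Both satisfy the cone constraints of an $(i,x)$-solution. Both are WEF, because within each scheme the adjustments agree on all target pairs.

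**Case 1: $\|y\|\le c_nY$.** The first scheme costs at most $c_nY$.

**Case 2: $\|y\|>c_nY$.** Then $\|y_j\|\le\sqrt{1-c_n^2}\,Y=c_nY/(n-1)$ for all $j\ne i$. The second scheme costs at most $c_nY+n$.

In addition, the first scheme always costs at most $Y\le c_nY+Y/(n-1)^2$. Since $\min\{n,Y/(n-1)^2\}\le2Y^{1/3}$, Lemma 3.1 completes the proof. $\square$

### 4.2 PoEF and PoSEF

**Lemma 4.3.** $\mathrm{PoEF}(n,m,\lambda)\ge(1-O(\xi))\,n\lambda\sqrt{m/2}$.

**Proof.** By (3), we have $\|v_1\|\ge\sqrt2T$ and $v_1+v_2=\omega(u_1+u_2)-\bar u_1-\bar u_2$. For any parameters of $U$, Corollary 3.3 therefore gives
$$\mathrm{PoEF}(U)\ge n\sqrt2\,T\Big[\Big(\omega^2+\frac1{k-1}\Big)\Big(\frac1{\ell_1}+\frac1{\ell_2}\Big)\Big]^{-1/2}.\tag{8}$$
Take $\ell_1=\lfloor N/2\rfloor$ and apply (4). $\square$

**Lemma 4.4.** $\mathrm{PoSEF}(n,m,\lambda)\le n\lambda\sqrt{m/2}+n/2$.

**Proof.** Fix $i$ and $x$ with $\|x\|\le1$. Let $y$ be supported on $D$, with $y(e)=\max_j|\langle b_{j,e},x\rangle|$. Give every agent the adjustment $\delta_0=(x-y)/2$. Then
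$$\langle b_{j,e},\delta_0\rangle=\tfrac12\big(\langle b_{j,e},x\rangle+y(e)\big)\ge\max(\langle b_{j,e},x\rangle,0).$$
So this scheme is an $(i,x)$-solution, and
$$\Phi_i(x)\le\tfrac n2(1+\|y\|).\tag{9}$$
By (1), $\|y\|\le\lambda\sqrt{2m}$. $\square$

Since $\mathrm{PoEF}\le\mathrm{PoSEF}$, Lemmas 4.1–4.4 prove the following sharp form of [1, Theorem 6.1].

**Theorem 4.5.** Let $\xi=\lambda^{-1/2}+m^{-1/2}$. Uniformly in $n\ge2$,
$$\mathrm{PoWEF}(n,m,\lambda)=(1\pm O(\xi))\,c_n\lambda\sqrt{2m},$$
and both $\mathrm{PoEF}(n,m,\lambda)$ and $\mathrm{PoSEF}(n,m,\lambda)$ equal $(1\pm O(\xi))\,n\lambda\sqrt{m/2}$.

## 5 PoF Bounds with Non-negativity

We now forbid penalties and assume a common discount factor $\gamma=1-1/\lambda$. Let
$$\Gamma=\frac{\gamma\lambda^2}{1+\gamma}=\frac{\lambda^2(\lambda-1)}{2\lambda-1}.$$

**The environment $H$.** It has two actions, two hubs $s_1,s_2$, and $\ell\ge0$ leaves. At a hub, the target action is a self-loop and the deviation moves to the other hub. At a leaf, the target action terminates and the deviation moves to $s_1$. For $y\in X$, membership in $K$ means
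$$y(s_1)\ge\gamma y(s_2),\qquad y(s_2)\ge\gamma y(s_1),\qquad y(s)\ge(\lambda-1)y(s_1)\ \text{ at each leaf }s.\tag{10}$$
The condition $y-\mathbf 1_{s_1}\in K$ implies
$$y(s_1)\ge1+\gamma y(s_2).\tag{11}$$

### 5.1 PoWEF

**Lemma 5.1.** If $z(s_1)=1$, then $\mathrm{PoWEF}^+(H)\ge(n-1)(\lambda-1)\sqrt\ell$.

**Proof.** Let $\delta$ be a $(1,\mathbf 1_{s_1})$-solution. By (11), $\delta_1(s_1)\ge1$. WEF then forces $\delta_j(s_1)\ge1$ for all $j$. By (10), each agent $j\ge2$ receives at least $\lambda-1$ at every leaf. $\square$

**Lemma 5.2.** Every environment with common discount factor $\gamma$ satisfies $\mathrm{PoWEF}^+(E)\le(n-1)(\lambda-1)\sqrt{|S|}+n$.

**Proof.** Fix $i$ and $x\in X$ with $\|x\|\le1$. Let $W$ be the optimal value function for the reward $x$, so that $0\le W\le\lambda$. Define $y$ to be zero on $D$, with
$$y(s)=W(s)-\gamma\sum_{s'}P(s,\pi^*(s),s')W(s').$$
Then $V^y=W$. The Bellman optimality equation for $W$ shows that $y\in K$ and
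$$x(s)\le y(s)\le\max(x(s),\gamma\lambda).$$
In particular, $\|y\|\le1+(\lambda-1)\sqrt{|S|}$. Moreover, some $t\in[0,1]$ satisfies $\langle\mu,ty\rangle=\langle\mu,x\rangle$. Giving $x$ to agent $i$ and $ty$ to the others is a WEF $(i,x)$-solution of the stated cost. $\square$

### 5.2 PoEF and PoSEF

**Lemma 5.3.** If $z$ has full support, then $\mathrm{PoEF}^+(H)\ge n\Gamma\sqrt\ell$.

**Proof.** By Corollary 3.3, it suffices to consider SEF. The common adjustment $y$ of a $(1,\mathbf 1_{s_1})$-solution satisfies both (10) and (11). Therefore
$$y(s_1)\ge\frac1{1-\gamma^2},\qquad y(s_2)\ge\frac\gamma{1-\gamma^2}.\tag{12}$$
Each leaf then receives at least $(\lambda-1)/(1-\gamma^2)=\Gamma$. $\square$

For the upper bound we use the termination-compensated bonus of [1]. Define $\bar x\in X$ by
$$\bar x(s)=\lambda\Big(1-\gamma\sum_{s'}P(s,\pi^*(s),s')\Big).$$
Its value function is identically $\lambda$. Consequently,
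$$\langle b_e,\bar x\rangle\ge1,\qquad\|\bar x\|\le\lambda\sqrt{|S|},\qquad\langle\mu,\bar x\rangle=\lambda.\tag{13}$$

**Lemma 5.4.** Let $x\in X$ and $F=\max_sV^x(s)$. Giving every agent
$$\delta_0=\frac{x+\gamma F\bar x}{1+\gamma}$$
is an $(i,x)$-solution for every $i$. Hence $\mathrm{PoSEF}^+(E)\le n\Gamma\sqrt{|S|}+n$.

**Proof.** Since $0\le V^x\le F$ and $x$ vanishes on $D$, the number $t=\langle b_e,x\rangle$ lies in $[-\gamma F,F]$. By (13),
$$\langle b_e,\delta_0\rangle\ge\frac{t+\gamma F}{1+\gamma}\ge\max(t,0).$$
So both $\delta_0$ and $\delta_0-x$ lie in $K$. If $\|x\|\le1$, then $F\le\lambda$, and thus $\|\delta_0\|\le1+\Gamma\sqrt{|S|}$. $\square$

Both upper bounds increase with $\lambda$, and $|S|\le m/2$. Taking $\ell=\lfloor m/2\rfloor-2$ in the lower bounds gives the following sharp form of [1, Theorem 6.2].

**Theorem 5.5.** For non-negative schemes and a common discount factor, and for all $n\ge2$, $m\ge6$ and $\lambda\ge1$,
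$$(n-1)(\lambda-1)\sqrt{m/2-3}\le\mathrm{PoWEF}^+(n,m,\lambda)\le(n-1)(\lambda-1)\sqrt{m/2}+n,$$
$$n\Gamma\sqrt{m/2-3}\le\mathrm{PoEF}^+(n,m,\lambda)\le\mathrm{PoSEF}^+(n,m,\lambda)\le n\Gamma\sqrt{m/2}+n .$$

## 6 Beyond the Worst Case

Throughout this section, the agents share the discount factor $\gamma=1-1/\lambda$.

### 6.1 Structured Environments

Here penalties are allowed and the cost is Euclidean. The first result improves on the order $\lambda n\sqrt m$ when $|A|\gg\lambda^2$.

**Proposition 6.1.** Fix $|S|\ge4$, $|A|\ge2$ and $\lambda\ge2$. Over environments with these parameters and a common discount factor, the suprema of PoEF and PoSEF are both
$$\Theta\Big(n\lambda\sqrt{|S|\min(|A|,\lambda^2)}\Big).$$

**Proof.** Lemma 4.4 gives the upper bound $O(n\lambda\sqrt{|S||A|})$. For $\|x\|\le1$, the common adjustment $x/2+(\lambda/\sqrt2)\bar x$ is also an $(i,x)$-solution, by (1) and (13). This gives the upper bound $O(n\lambda^2\sqrt{|S|})$.

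For the lower bound, use $U$ with $k=|A|$, $p=1/\lambda$, and $\ell_1+\ell_2=|S|-2$ split as evenly as possible. Then $\omega\le2/\lambda$ and $T\ge\lambda/4$, and (8) gives the claim. $\square$

In well-connected environments, the dependence on both size and horizon disappears. Let $P_*$ be the transition matrix of $\pi^*$, and let $J$ be the $|S|\times|S|$ matrix with all entries $1/|S|$.

**Proposition 6.2.** Suppose that the discount factor is common and no action terminates. Suppose also that $P_*$ is doubly stochastic with $\|P_*-J\|_{2\to2}\le1-\alpha$ for some $\alpha\in[0,1]$, and that $\sum_{e\in D}P(e,s')\le d$ for every state $s'$. Then
$$\mathrm{PoSEF}(E)\le3n\sqrt d\,\min(\lambda,1/\alpha).$$

**Proof.** Let $\|x\|\le1$ and $V^\circ=V^x-JV^x$. The Bellman equation gives $\|V^\circ\|\le1+\gamma(1-\alpha)\|V^\circ\|$. Hence $\|V^\circ\|\le\tau:=\min(\lambda,1/\alpha)$. Since no action terminates, for $e=(s,a)$ we have
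$$\langle b_e,x\rangle=x(s)-x(e)+\gamma(P_*V^\circ)(s)-\gamma\sum_{s'}P(e,s')V^\circ(s').$$
Averaging the hypothesis on $d$ over $s'$ shows that $1\le|A|-1\le d$. As vectors indexed by $D$, the four terms therefore have norms at most $\sqrt d$, $1$, $\sqrt d\,\tau$ and $\sqrt d\,\tau$. The last of these bounds uses Jensen's inequality. Thus $\|y\|\le4\sqrt d\,\tau$ in (9). $\square$

### 6.2 Cumulative Payments

Now forbid penalties, assume that $z$ has full support, and let the cost of $x\in X$ be the payment $\langle\mu,x\rangle$. This is the restriction to $X$ of a weighted $\ell_1$ norm, so Section 3 applies.

**Theorem 6.3.** Consider the cumulative payment cost, non-negative schemes and a common discount factor. Let $0<\zeta\le1/2$. Among environments with $z(s)\ge\zeta$ for all $s$, the following hold.

1. $\mathrm{PoWEF}^+(E)=n$ for every $E$.
2. $\mathrm{PoEF}^+(E)=\mathrm{PoSEF}^+(E)$, and this value can be computed by solving $|S|$ linear programs.
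3. The maximum of this value over $E$ is exactly
$$n\cdot\frac{\lambda(\lambda-1+\zeta)}{(2\lambda-1)\,\zeta}.$$

**Proof.** *Part 1.* WEF forces equal payments. So the ratio is at least $n$ in any instance where only one agent needs a bonus. Conversely, give $x$ to agent $i$ and $(\langle\mu,x\rangle/\lambda)\bar x$ to the others. By (13), this is a WEF $(i,x)$-solution of cost $n\langle\mu,x\rangle$.

*Part 2.* Here $\sigma(v)=\max_s\max(v(s),0)/\mu(s)$. By Corollary 3.3, both prices equal $n\kappa$. We obtain $\kappa$ by maximizing $v(s)/\mu(s)$ for each state $s$, subject to $v,v'\in C$ and $(v+v')(s')\le\mu(s')$ for all $s'$, and taking the largest value.

*Part 3.* In Lemma 5.4, we have $\langle\mu,x\rangle=\sum_sz(s)V^x(s)\ge\zeta F$. By (13),
$$\langle\mu,\delta_0\rangle\le\frac{1+\gamma\lambda/\zeta}{1+\gamma}\,\langle\mu,x\rangle=\frac{\lambda(\lambda-1+\zeta)}{(2\lambda-1)\zeta}\,\langle\mu,x\rangle .$$
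For tightness, take $H$ with no leaves and $z=(\zeta,1-\zeta)$. The vector $\mathbf 1_{s_1}$ costs $\zeta\lambda$. By (12), the common adjustment of a $(1,\mathbf 1_{s_1})$-solution costs at least
$$\lambda\,\frac{\zeta+\gamma(1-\zeta)}{1-\gamma^2}.$$
The ratio of the two costs is $(1+\gamma\lambda/\zeta)/(1+\gamma)$, which matches the upper bound. $\square$

### 6.3 Computing the Price

Under the Euclidean cost, the optimization in Corollary 3.3 has no efficient general solution unless $\mathrm P=\mathrm{NP}$.

**Proposition 6.4.** With penalties and the Euclidean cost, computing $\mathrm{PoEF}(E)$ or $\mathrm{PoSEF}(E)$ within additive error $1$ is NP-hard. This holds even for two agents, two actions and a common discount factor.

**Proof.** We reduce from the NP-hard problem of finding the size $c^*$ of a maximum cut in a connected simple graph with $\nu$ vertices [11]. Orient the edges arbitrarily, and let $T=\nu^5$ and $\lambda=1+\nu T$. Create one state for each vertex and each edge, with $z$ uniform.

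At an edge state, both actions are self-loops. At a vertex, the target action moves to each outgoing edge with probability $1/\nu$, and the deviation moves to each incoming edge with probability $1/\nu$. The remaining probability terminates.

Write $v\in C$ with coefficients $u\ge0$ on the vertex deviations and $y\ge0$ on the edge deviations. Let $\nabla u$ assign to each edge the value of $u$ at its tail minus the value at its head. Then
$$\|v\|^2=2\|u\|^2+\|T\nabla u+y\|^2+\|y\|^2 .$$
Choose $v$ and $v'$ with $y=0$, and with $u$ the indicators of the two sides of a maximum cut. This shows that $\kappa\ge T\sqrt{c^*/(2\nu)}$.

Conversely, suppose that $\|v+v'\|\le1$, and let $(\hat u,\hat y)$ be the coefficients of $v+v'$. Then $\|\hat u\|^2\le1/2$, $\|\hat y\|\le1$ and $T\|\nabla\hat u\|\le2$. By connectivity, every entry of $\hat u$ is at most $M=1/\sqrt{2\nu}+2\nu/T$.

The coefficients of $v$ satisfy $0\le u\le\hat u$ and $0\le y\le\hat y$. The convex function $\|\nabla u\|^2$ attains its maximum over $[0,M]^\nu$ at a corner, so it is at most $M^2c^*$. Using $c^*\le\nu^2/4$, we get
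$$\|v\|\le TM\sqrt{c^*}+2\le T\sqrt{c^*/(2\nu)}+\nu^2+2 .$$
Both prices equal $2\kappa$. An estimate within additive error $1$ therefore determines $\sqrt{c^*}$ within $O(\nu^{-5/2})$. For large $\nu$, this determines the integer $c^*$. $\square$

## 7 Conclusion

The worst-case cost of envy-freeness is already realized when a single agent is costly to teach. This reduction gives exact formulas for each environment and the leading constants in all six bounds of Gan et al. Two questions remain open. With penalties, our constants are sharp only as $\lambda\to\infty$, and we do not know them for fixed $\lambda$. We also do not know whether the Euclidean price of a given environment can be approximated within a constant factor in polynomial time.
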